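# The sampled Delay-SDE-net: Which time series it can reproduce, at any noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Delay-SDE-net of Eggen and Midtfjord is a stochastic delay differential equation with a neural network drift and state-independent noise. Its error analysis assumes that the data come from such an equation. We determine how restrictive this assumption is when the model is observed at integer times and has integer delays. Fix any constant diffusion coefficient. A stationary time series can be coupled with sampled autonomous two-layer Delay-SDE-nets, with exact agreement outside an arbitrarily small fraction of times, if and only if it has joint densities and is almost block independent. This covers every β-mixing series with densities, and also Gaussian series with long memory. The result holds in every dimension and uses no hidden state. Since the answer does not depend on the diffusion coefficient, there are no informative confidence sets for this coefficient over the model class.

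**Keywords:** Stochastic delay differential equations · Time series · Embedding problem · Ornstein distance · Aleatoric uncertainty

## 1 Introduction

Continuous-time models are usually fitted to observations made on a fixed grid. It is then natural to ask which discrete-time laws a model class can produce. This embedding problem has been studied for Markov chains (Kingman, 1962) and for ARMA processes (Chan and Tong, 1987; Brockwell and Brockwell, 1999), and the answers typically involve obstructions. For example, a stationary scalar diffusion is reversible. Its samples cannot even approximate an autoregression of order one with a negative coefficient.

Eggen and Midtfjord (2023) introduced the Delay-SDE-net, a stochastic delay differential equation (SDDE) whose drift is a neural network of finitely many lagged values. The lags lie on the observation grid, and the diffusion does not depend on the evolving state. The aleatoric part of the diffusion is interpreted as the inherent randomness of the system. Their error bound applies when the data are generated by an SDDE. This suggests two questions. Which time series can such a model reproduce on its grid, and how does the answer depend on the diffusion coefficient?

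Earlier work on sampled SDDEs includes inference for affine equations (Küchler and Sørensen, 2013). Continuous-time ARMA processes have been represented by linear equations with distributed delays (Basse-O'Connor et al., 2019). Universality theorems for neural differential equations concern terminal laws (Tzen and Raginsky, 2019) or laws on a bounded time interval, generated with a hidden state and a readout (Berndt et al., 2026). Without delays, the diffusion coefficient of a scalar equation can be estimated at polynomial rates from observations at a fixed spacing, even when the drift is unknown (Gobet et al., 2004). We are not aware of a description of the stationary laws obtainable by sampling nonlinear SDDEs.

This work describes the closure of these laws in Ornstein's distance. Two series are close in this distance if they can be coupled to take identical values at most times, over an infinite horizon. The closure consists of the almost block independent series with densities, and it is the same for every positive diffusion coefficient. Thus a constant diffusion is compatible with heteroscedastic, non-Gaussian and irreversible observations.

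The proof has three parts.

1. We approximate the series by a smooth causal transformation of Gaussian noise such that both the transformation and its inverse have finite memory. This combines the Knothe–Rosenblatt map with the marker method of symbolic dynamics (Hedlund, 1969).
2. We give an explicit delayed drift that reproduces the transformed series, with exponentially small error when the diffusion is large. We use the representation of SDDE densities by stacked diffusions, due to Zheng and Sun (2016). Related finite-dimensional work concerns Langevin dynamics under triangular maps (Zhang et al., 2023) and recovery of a causal drift from a stationary law (Schwank and Drton, 2026).
3. We show that a drift using two lags can replace the large diffusion by any smaller one. The mechanism is shear dispersion (Taylor, 1953), and the proof uses oscillating test functions (Murat and Tartar, 1997). Brownian limits of rapidly oscillating functions of a diffusion are known, see Reese and Wehr (2023). Here the oscillations feed back into the process that generates them, and the observations must converge in a much stronger sense.

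Section 2 contains preliminaries, and Section 3 gives the three constructions. The main theorem is stated and proved in Section 4. Section 5 treats examples and the statistical consequence, and Section 6 concludes.

## 2 Preliminaries

This section introduces the distance between series, two facts about SDDEs, and the network approximation that we need.

### 2.1 Notation

A *series* is a stationary law $\mu$ of a sequence $(\mathbf x_k)_{k\in\mathbb Z}$ in $\mathbb R^d$. The law of $n$ consecutive terms is $\mu_n$. The series *has densities* if every $\mu_n$ is absolutely continuous. We write $\mathcal L$ for a law, $\mathrm{KL}$ for relative entropy and $\|\cdot\|_{TV}\in[0,1]$ for total variation distance. A superscript $c=1,\dots,d$ denotes a component. Constants $C$ may change from line to line.

### 2.2 Ornstein's distance and almost block independence

For laws $P,Q$ on $(\mathbb R^d)^n$, let
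$$\bar d_n(P,Q)=\inf\frac1n\sum_{k=1}^n\mathbb P(\mathbf x_k\ne\mathbf y_k),$$
where the infimum is over couplings. Then $\bar d_n\le\|P-Q\|_{TV}\le n\bar d_n$. For two series, define
$$\bar d(\mu,\nu)=\lim_n\bar d_n(\mu_n,\nu_n)=\sup_n\bar d_n(\mu_n,\nu_n)=\min\mathbb P(\mathbf x_0\neq\mathbf y_0),$$
where the minimum is over stationary couplings (Ornstein, 1974; Gray et al., 1975). The usual proof of these identities, by averaging shifted couplings, applies because $\{\mathbf x_0\ne\mathbf y_0\}$ is open. If $Q$ is a product law, then (Marton, 1986)
$$\bar d_n(P,Q)^2\le \mathrm{KL}(P\|Q)/(2n).\tag{1}$$

The following is a version of a notion of Shields (1979).

**Definition 1.** Let
$$\alpha_N(\mu)=\sup\ \bar d_{jN}\big(\mathcal L(\mathbf x_{I_1},\dots,\mathbf x_{I_j}),\mu_N^{\otimes j}\big),$$
where the supremum is over all $j$ and all disjoint integer intervals $I_1,\dots,I_j$ of length $N$. The series is *almost block independent* if $\alpha_N(\mu)\to0$.

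**Lemma 1.**

(a) Having densities and being almost block independent are both preserved under $\bar d$-limits.

(b) Every β-mixing series is almost block independent.

(c) Let $\mathbf y$ have law $\nu$ and be adapted to a filtration $(\mathcal G_k)$. If
$$E\,\bar d_n\big(\mathcal L(\mathbf y_{k+1},\dots,\mathbf y_{k+n}\mid\mathcal G_k),\mu_n\big)\le\varepsilon\quad\text{for all }k,$$
then $\bar d(\nu,\mu)\le\varepsilon+\alpha_n(\mu)$.

*Proof.* Part (a) follows from $\|\mu_n-\nu_n\|_{TV}\le n\bar d(\mu,\nu)$ and $|\alpha_N(\mu)-\alpha_N(\nu)|\le2\bar d(\mu,\nu)$.

For (c), couple each successive block of $\mathbf y$ optimally with $\mu_n$, conditionally on the earlier blocks. The new blocks are independent, and convexity of $\bar d_n$ gives $\bar d_{jn}(\nu_{jn},\mu_n^{\otimes j})\le\varepsilon$. Now use the triangle inequality.

For (b), the conditional law of a block of length $N$ given its past is, on average, within $\ell/N+\beta(\ell)$ of $\mu_N$, for every $\ell$. The same successive coupling gives $\alpha_N\le\ell/N+\beta(\ell)$. ∎

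### 2.3 SDDEs with multiple delays and the method of steps

Let $W$ be a standard Brownian motion in $\mathbb R^d$, and let $g>0$. We consider
$$dX(t)=F\big(X(t),X(t-1),\dots,X(t-p)\big)\,dt+g\,dW(t),\qquad X|_{[-p,0]}=\eta,\tag{2}$$
with a continuous initial path $\eta$. The arguments of $F$ are written $x=(x_0,\dots,x_p)$.

**Definition 2.** A Lipschitz drift $F$ is *confining* if there are $C_0,c_0,R_0>0$ such that, for every component,
$$|F^c(x)|\le C_0(1+|x_0^c|),\qquad \operatorname{sgn}(x_0^c)F^c(x)\le-c_0\ \text{ whenever }|x_0^c|\ge R_0.$$

Let $P_n^\eta$ be the law of $(X(1),\dots,X(n))$ in Eq. (2).

**Lemma 2.** If $F$ is confining, Eq. (2) has a stationary solution, unique in law. An exponential moment of $X(0)$ is bounded in terms of $d,g,C_0,c_0,R_0$. The law $\nu=\nu(F,g)$ of $(X(k))_{k\in\mathbb Z}$ is β-mixing and has densities. Moreover, $\bar d_n(P_n^\eta,\nu_n)\to0$, uniformly over all $\eta$ with $\eta(0)$ in a bounded set.

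*Proof.* Let $V(x)=\sum_c\cosh(c_0x^c/g^2)$. Itô's formula gives
$$EV(X(t))\le e^{-c_0^2t/(2g^2)}V(\eta(0))+C,$$
with $C$ depending only on the stated constants.

Let $P^\eta$ be the path law on $[0,p+1]$, and let $Q^\eta$ be the law of $\eta(0)(1-t)^++gW(t)$. By Girsanov's theorem, $\mathrm{KL}(Q^\eta\|P^\eta)$ is bounded when $\eta(0)$ is bounded. The restriction of $Q^\eta$ to $[1,p+1]$ does not depend on $\eta$. For any event determined by this segment, either the event or its complement has $Q^\eta$-probability at least $1/2$. Its $P^\eta$-probability is then bounded below, since
$$Q(A)\log(1/P(A))\le\mathrm{KL}(Q\|P)+\log2.$$
Hence, on each level set of $V(\eta(0))$, the segment laws at time $p+1$ have mutual total variation distances bounded away from one.

These are the two hypotheses of Harris' theorem (Hairer et al., 2011, Theorem 1.5). It gives a unique invariant law, and the segment law at time $t$ is within $CV(\eta(0))e^{-c_1t}$ of it in total variation, for some $c_1>0$. The mixing and convergence statements follow. Densities exist by Girsanov's theorem. ∎

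The pieces $Y_k(s)=X(k-1+s)$, $0\le s\le1$, solve a triangular system of the form
$$Y_k(s)=a_k+\int_0^sF_k(r,Y_1(r),\dots,Y_k(r))\,dr+\Xi_k(s),\qquad k=1,\dots,n.\tag{3}$$
We allow any continuous noise processes $\Xi_k$ starting at zero, and any continuous $F_k$ that are uniformly Lipschitz in space. With a deterministic starting vector $a$, we call this the *stacked system*. Its *chained solution* has a given $a_1=y_0$, and $a_k=Y_{k-1}(1)$ for $k\geq2$. The next formula is essentially that of Zheng and Sun (2016). We prove it in the form needed here.

**Lemma 3.** Suppose that $Y(1)$ in the stacked system has a density $q(a,y)$ that is jointly continuous. Then $Y(1)$ in the chained solution has density
$$q\big((y_0,y_1,\dots,y_{n-1}),(y_1,\dots,y_n)\big).$$

*Proof.* Given $\Xi$, the endpoint $Y_k(1)=\Phi_k(a)$ is a Lipschitz function of $a_1,\dots,a_k$. Restart piece $k$ at $Y_{k-1}(1)$ plus an independent error with density $\varrho_\varepsilon$, supported in the ball of radius $\varepsilon$. Given $\Xi$, the vector $(a_2,\dots,a_n)$ then has density $\prod_{k\ge2}\varrho_\varepsilon(a_k-\Phi_{k-1}(a))$. By Fubini's theorem, a function $\varphi\in C_c$ of the endpoints has expectation
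$$\iint\varphi(y)\,q(a,y)\prod_{k\ge2}\varrho_\varepsilon(a_k-y_{k-1})\,da_2\cdots da_n\,dy.$$
Let $\varepsilon\to0$. The perturbed endpoints converge pathwise to those of the chained solution, and the integral converges by continuity of $q$. ∎

### 2.4 Two-layer neural networks and flat functions

A two-layer network is a finite sum $\sum_i a_i\tanh(w_i^Tx+b_i)$. Every continuous function that vanishes at infinity is a limit of such networks, uniformly on the whole Euclidean space (van Nuland, 2024).

We call a smooth function of finitely many real variables *flat* if, for some $R$, its value is unchanged whenever a variable of modulus at least $R$ is replaced by another number of modulus at least $R$. Flat functions are bounded, and they form an algebra that is closed under differentiation. By inclusion–exclusion, a flat function is a constant plus a finite sum of compactly supported functions of subsets of its variables. It is therefore a uniform limit of two-layer networks.

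## 3 The sampled Delay-SDE-net

This section defines the model class and constructs the drift in three stages.

### 3.1 Theoretical setup

For fixed $d\ge1$ and $g>0$, let
$$\mathcal S_g=\{\nu(F,g):\ p<\infty,\ F\text{ is a confining two-layer network}\}.$$
These are the sampled laws of continuous-time Delay-SDE-nets with integer delays, no time input and constant diffusion $g$. Any positive diagonal diffusion matrix reduces to this case by rescaling the components.

In the constructions we use *regular* drifts, meaning drifts of the form $-\lambda x_0+\beta(x)$ with $\lambda>0$ and $\beta$ flat. They are confining, and will be replaced by networks in Section 4.

### 3.2 The causal code

By listing the components of each term in order, we identify $(\mathbb R^d)^{\mathbb Z}$ with $\mathbb R^{\mathbb Z}$. Let $\xi$ be a sequence of independent standard Gaussian variables.

**Definition 3.** A *causal code* is a bijection $T$ of $\mathbb R^{\mathbb Z}$ that commutes with the shift by $d$ and has the following property, for some $r$ and $R$. Each $T_i(y)-y_i$ is a flat function of $y_{i-r},\dots,y_i$ that vanishes for $|y_i|\ge R$, and the same holds for $U=T^{-1}$.

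**Proposition 1.** Let $\mu$ have densities, and let $N\ge1$ and $\varepsilon>0$. There are $\sigma>0$ and a causal code $T$ such that $\mu'=\mathcal L(\sigma T\xi)$ satisfies
$$\bar d(\mu,\mu')\le\alpha_N(\mu)+6\varepsilon,\qquad \|\mu_n-\mu_n'\|_{TV}\le n/N+6\varepsilon\quad\text{for all }n.$$

*Proof.* **1. One block.** Choose $\sigma>0$ and a finite mixture $\rho$ of Gaussian laws on $\mathbb R^{dN}$ with identity covariance, such that $\rho$ scaled by $\sigma$ is within $\varepsilon$ of $\mu_N$ in total variation. Let $m_*>0$ bound the coordinates of the means.

Let $S$ be the increasing triangular (Knothe–Rosenblatt) map from the standard Gaussian law to $\rho$. With $\Phi$ the normal distribution function, its coordinates solve
$$\sum_j\theta_{ij}\,\Phi(S_i(v)-m_{ij})=\Phi(v_i),$$
where the probability weights $\theta_{ij}$ are smooth functions of $v_1,\dots,v_{i-1}$. Thus $S$ is smooth and $|S_i-v_i|\le m_*$. Concavity of $\Phi'\circ\Phi^{-1}$ gives $\partial_iS_i\ge1$.

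Choose a smooth compactly supported $\kappa:\mathbb R\to[0,1]$ with $|\kappa'|\le1/(2m_*)$, such that $\prod_{i\le dN}\kappa(\xi_i)=1$ with probability at least $1-\varepsilon$. Put
$$\Gamma_i(v)=(S_i(v)-v_i)\prod_{l\le i}\kappa(v_l).$$
Then $\partial_i\Gamma_i\ge-1/2$. Group these coordinates into vectors $\Gamma^{(\ell)}\in\mathbb R^d$, $1\le\ell\le N$, where $\Gamma^{(\ell)}$ depends on the first $\ell$ terms of the block.

**2. Placing the blocks.** In this step and the next, $\boldsymbol\xi_k\in\mathbb R^d$ is the term at time $k$. Take $R$ with $\operatorname{supp}\kappa\subset(-R,R)$, a number $\tau>0$ and an integer $L$. Choose smooth $\omega_0,\omega_1:\mathbb R\to[0,1]$ such that

- $\omega_0=0$ on $[-R,R]$;
- $\omega_0=1$ on the support of $\omega_1$;
- $\omega_1=1$ outside $(-R-\tau,R+\tau)$.

For $0<k-j\le LN$, let
$$w_{kj}=\omega_1(\boldsymbol\xi_j^1)\prod_{j<i<k}\big(1-\omega_0(\boldsymbol\xi_i^1)\big).$$
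For each $k$, at most one $w_{kj}$ is nonzero. Define
$$(T\xi)_k=\boldsymbol\xi_k+\sum_{j=k-LN}^{k-1}w_{kj}\,\Gamma^{(\ell)}(\boldsymbol\xi_{k-\ell+1},\dots,\boldsymbol\xi_k),\tag{4}$$
where $\ell\in\{1,\dots,N\}$ is congruent to $k-j$ modulo $N$.

As a function of its own variable, each scalar coordinate of $T$ has derivative at least $1/2$ and is the identity outside $(-R,R)$. Hence $T$ preserves all the weights $w_{kj}$. For fixed weights, it acts separately on the disjoint intervals $\{k:w_{kj}\ne0\}$, on each as an invertible triangular map. Therefore $T$ is a bijection.

Let $T^j$ be obtained from Eq. (4) by keeping only the terms with index $j$. This is a triangular diffeomorphism in finitely many variables, and the preceding description gives
$$U=\mathrm{id}+\sum_j\big((T^j)^{-1}-\mathrm{id}\big).$$
Replacing one input of modulus at least $R+\tau$ by another such number makes exactly the same replacement in the output of $T^j$. The same is then true of its inverse. Thus $T$ is a causal code.

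**3. The law.** Call $k$ a *marker* if $|\boldsymbol\xi_k^1|>R$, and a *full marker* if $|\boldsymbol\xi_k^1|\ge R+\tau$. Call $(j+(i-1)N,j+iN]$ a *block* if $j$ is a full marker, $1\le i\le L$, and $(j,j+iN]$ contains no marker.

Choose $R$ large, then $\tau$ small and $L$ large, so that each of the following events has probability at most $\varepsilon$:

- there is a marker in $[0,N-1]$;
- the last marker before $0$ is not full;
- there is no marker in $[-LN,-1]$.

Then a given time lies in a block with probability at least $1-3\varepsilon$.

Condition on the positions of the markers and full markers. The inputs on different blocks are independent. Each is standard Gaussian conditioned to have no marker, and this conditioning changes its law by at most $\varepsilon$. On a block, $T=\mathrm{id}+\Gamma$. The blocks of $\sigma T\xi$ are therefore independent, with a common law within $3\varepsilon$ of $\mu_N$.

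For each marker configuration, use Definition 1 to couple the blocks contained in a long interval with a series of law $\mu$. This proves the first bound. The times $1,\dots,n$ lie in a single block with probability at least $1-3\varepsilon-n/N$, which proves the second. ∎

### 3.3 The drift

The ordinary Langevin drift of a series involves both past and future terms, so it cannot be used in a delay equation. We construct a drift that preserves the same law and uses no future terms.

Let $T$ be a causal code. We use scalar indices again, and take $R$ large enough to serve also in the definition of flatness. Put $J=DU$. Both $J$ and $J^{-1}=DT\circ U$ are lower triangular and banded, with flat entries. Let $M$ be the lower triangular matrix with $M+M^T=2JJ^T$, and define
$$f=J^{-1}(B-\Delta U),\qquad B_i=\sum_{l}\Big(\sum_j(J^{-1})_{jl}\,\partial_jM_{il}-U_lM_{il}\Big),\tag{5}$$
where the Laplacian acts on each coordinate of $U$. All sums are finite, and $f_i$ depends only on $y_{i-4r},\dots,y_i$.

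If $|y_l|>R$, then row $l$ and column $l$ of each of $J$, $J^{-1}$ and $M$ are those of the identity. Consequently $((J^{-1}M)_{il}-\delta_{il})y_l$ is flat, and so is $f_i+y_i$. By shift invariance, $f$ defines a regular drift for Eq. (2).

The linear map $U_i=y_i-\theta y_{i-1}$, $|\theta|<1$, is not a causal code in our sense, but it illustrates the formula. It gives $f=-(1+\theta^2)x_0+2\theta x_1$, whose coefficients come from the precision matrix of the autoregression.

**Proposition 2.** For every causal code $T$ there are $C,c_1>0$ such that
$$\bar d\big(\nu(Kf,\sqrt{2K}),\,\mathcal L(T\xi)\big)\le Ce^{-c_1K},\qquad K\ge2.$$

*Proof.* Constants in this proof are independent of $n$ and $K$. Start the SDDE from the constant path $\eta$ with all components equal to $R+1$. Freezing $y_i=R+1$ for $i\le0$ turns $T$ and $U$ into mutually inverse diffeomorphisms of $\mathbb R^{nd}$. The frozen coordinates contribute no derivatives to Eq. (5), so that formula holds for these finite-dimensional maps. The stacked system has generator $K\mathcal A$, where $\mathcal A=\Delta+f\cdot\nabla$.

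**1. The invariant law.** Let $\gamma$ be the standard Gaussian density and $\pi=(\gamma\circ U)|\det J|$. In the coordinates $\xi=U(y)$, the operator $\mathcal A$ has second-order coefficients $JJ^T$ and drift $Jf+\Delta U=B$. Hence
$$\mathcal A\varphi=\sum_{l\le i}(\partial_{\xi_l}-\xi_l)\big(M_{il}\,\partial_{\xi_i}\varphi\big).$$
The Gaussian integral of this expression vanishes for $\varphi\in C_c^\infty$, so $\pi$ is invariant.

The map $T$ has a Lipschitz constant $\Lambda$ independent of $n$. The Gaussian logarithmic Sobolev inequality therefore gives $\mathrm{Ent}_\pi(\varphi^2)\le2\Lambda^2\int|\nabla\varphi|^2d\pi$. By the theorem of Gross (1975), the semigroup $P_t$ of $\mathcal A$ satisfies
$$\|P_t\varphi\|_{L^{1+1/\epsilon}(\pi)}\le\|\varphi\|_{L^{1+\epsilon}(\pi)},\qquad \epsilon=e^{-t/\Lambda^2}.\tag{6}$$
Reversibility is not needed. Gross' argument uses only the identity
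$$\int u^{s-1}\mathcal Au\,d\pi=-(s-1)\int u^{s-2}|\nabla u|^2d\pi,$$
which follows from $\int\mathcal A(u^s)\,d\pi=0$.

**2. The transition density.** Let $q_t$ be the density of $P_t$, and put
$$v_a=q_1(a,\cdot)/\pi,\qquad \hat v_y=q_1(\cdot,y)/\pi(y).$$
Both have norm one in $L^1(\pi)$.

The function $\log(\pi/\gamma)$ is the sum of the flat terms $\log|J_{ii}|-(U_i^2-y_i^2)/2$. Thus it is bounded by $Cn$, and its partial derivatives are bounded by $C$. Let $o(a,\cdot)$ be the Ornstein–Uhlenbeck density at time one, with generator $\Delta-y\cdot\nabla$. Then $o(a,\cdot)/\gamma\le e^{Cn+|a|^2/2}$. Since $|f(y)+y|^2\le Cn$, Girsanov's theorem gives $\int q_1(a,\cdot)^2/o(a,\cdot)\le e^{Cn}$. Together these imply
$$\|v_a\|_{L^2(\pi)}\le e^{C(n+|a|^2)}.$$
The same bound holds for $\hat v_y$, with $y$ in place of $a$. Indeed, $\hat v_y\pi$ is the transition density of the reversed diffusion, whose drift $2\nabla\log\pi-f$ also differs from the Ornstein–Uhlenbeck drift by at most $C$ in each coordinate.

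Take $\epsilon=e^{-(K-2)/\Lambda^2}$. Hölder's inequality, Eq. (6) and interpolation between $L^1$ and $L^2$ give
$$\frac{q_K(a,y)}{\pi(y)}=\int v_a\,P_{K-2}\hat v_y\,d\pi\le\big(\|v_a\|_2\|\hat v_y\|_2\big)^{2\epsilon}\le e^{C\epsilon(n+|a|^2+|y|^2)}.\tag{7}$$

**3. The observations.** Variation of constants gives $E|X(k)|^2\le C$. By Lemma 3 and Eq. (7),
$$\mathrm{KL}(P_n^\eta\|\pi)\le C\epsilon n.$$
Apply $U$, use Eq. (1), and then apply $T$. One disagreement affects at most $r+1$ terms, so $\bar d_n(P_n^\eta,\pi)\le C\sqrt\epsilon$. Freezing the past affects at most the first $r$ terms of $T\xi$. Let $n\to\infty$ and use Lemma 2. ∎

### 3.4 The aleatoric diffusion

Proposition 2 requires a large diffusion coefficient. The next result transfers any part of that coefficient, short of all of it, into the drift.

**Proposition 3.** Let $b=-\lambda x_0+\beta$ be regular, and let $0<g<G$. There are flat functions $u_m(x_1,x_2)$ such that
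$$\bar d\big(\nu(b+u_m,g),\,\nu(b,G)\big)\longrightarrow0.$$

*Proof.* We may assume $p\ge2$. Choose smooth 1-periodic functions $\phi,\psi$ with disjoint supports, such that
$$g^2(1+\bar\phi\bar\psi)=G^2,\qquad\text{where }\ \bar\phi=\tfrac12\int_0^1\phi^2,\quad\bar\psi=\int_0^1\psi^2.$$
Let $\kappa\in C_c^\infty(\mathbb R)$ equal one near zero. Put $\delta=m^{-6}$ and
$$\Theta(y)=\delta^2\cos(y/\delta)\,\phi(my)\,\kappa(y/m),\qquad\chi(y)=\psi(my)\,\kappa(y/m),$$
$$u_m^c(x_1,x_2)=-\tfrac{g^2}{2}\,\Theta'''(x_1^c)\,\chi(x_2^c).\tag{8}$$
The first lag supplies the oscillation. The second allows it to act only if the first lag was not itself being forced.

We have $|\Theta^{(j)}|\le C\delta^{2-j}$ for $j\le3$, $|\chi|\le C$ and $|\chi'|\le Cm$. The supports of $\Theta$ and $\chi$ are at distance at least $1/(Cm)$. In the weak-* topology of $L^\infty(\mathbb R)$,
$$\Theta''\to0,\qquad(\Theta'')^2\to\bar\phi,\qquad\chi^2\to\bar\psi.\tag{9}$$

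**1. Bounds independent of $m$.** Let $Z$ solve $dZ=D(s,Z)\,ds+g\,dW$ on a unit interval. Here $D$ is deterministic, and its spatial derivatives of each positive order are bounded independently of $m$. Three integrations by parts in Malliavin's calculus (Nualart, 2006, Section 2.1) give
$$\big|E[\varphi'''(Z^c_t)\mid\mathcal F_s]\big|\le C(t-s)^{-3/2}\|\varphi\|_\infty,\qquad\varphi\in C_c^\infty(\mathbb R).$$
The constant does not depend on the size of $D$ itself. Indeed, with additive noise, the Malliavin derivatives of $Z$ are bounded in terms of $g$ and the derivatives of $D$, and the Malliavin matrix is at least $(t-s)I/C$.

For a bounded deterministic function $k$, put $v(s)=k(s)\Theta'''(Z_s^c)$. Then $|v|\le C/\delta$ and
$$|E[v(t)\mid\mathcal F_s]|\le C\min\{\delta^{-1},\delta^2(t-s)^{-3/2}\}.$$
The integral of this bound over $t>s$ is at most $C\delta$. For $I_t=\int_s^tv$ and $j\ge1$, it follows that
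$$EI_t^{2j}=2j(2j-1)\int_s^t\!\!\int_r^tE\big[I_r^{2j-2}v(r)v(r')\big]\,dr'dr\le C_j\int_s^tEI_r^{2j-2}dr.$$
By induction,
$$EI_t^{2j}\le C_j(t-s)^j.\tag{10}$$

Let $X$ be the stationary solution with coefficients $(b+u_m,g)$. Given its past, $X$ solves an equation of the above type on the next unit interval, and $\chi(X^c(s-1))$ is known there. Thus Eq. (10) bounds the increments of
$$h_m(t)=\int_0^tu_m(X(s-1),X(s-2))\,ds.$$
In the identity
$$X(1)=e^{-\lambda}X(0)+\int_0^1e^{-\lambda(1-s)}(\beta\,ds+dh_m+g\,dW),$$
the integral therefore has all moments bounded independently of $m$. By stationarity, so does $X(0)$.

Note that $h_m|_{[0,1]}$ is determined by $\eta=X|_{[-p,0]}$. Fix $\varepsilon>0$. By Kolmogorov's criterion, there is $C_\varepsilon$ such that, for every $m$, both paths have $C^{1/3}$ norm at most $C_\varepsilon$ with probability at least $1-\varepsilon$. We call such an initial path *good* for $m$.

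**2. Compactness.** Fix $n\geq3$ and a sequence of good paths $\eta_m$. We write the next two steps for $d=1$. For general $d$, the matrix $\mathsf H$ below is a direct sum over the components, and the same correction is made for each component.

Along a subsequence, $\eta_m\to\eta$ and $h_m\to h$ uniformly, and $\chi(\eta_m(s-1))^2\to\vartheta(s)$ weak-* in $L^\infty[0,1]$. In the stacked system, use coordinates $z$ given by
$$y_1=z_1+h_m(s),\qquad y_k=z_k\quad(2\le k\le n),$$
and set $y_k=\eta_m(k-1+s)$ for $k\le0$. Put
$$H_k=\Theta''(y_{k-1})\chi(y_{k-2})\quad(2\le k\le n),\qquad H_k=0\ \text{ otherwise}.$$
Let $\mathsf H$ be the antisymmetric matrix with $\mathsf H_{k,k-1}=H_k=-\mathsf H_{k-1,k}$ and all other entries zero. The generator is
$$\tfrac{g^2}2\nabla\cdot\big((I+\mathsf H)\nabla\big)+b^m\cdot\nabla,\qquad b_k^m=b(y_k,\dots,y_{k-p}).\tag{11}$$
Its matrix is bounded and elliptic uniformly in $m$, and $b^m$ converges locally uniformly.

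We use the De Giorgi–Nash–Moser estimates for such operators (Aronson and Serrin, 1967). Nonnegative solutions of the forward or backward equation that are bounded in $L^1_{\rm loc}$ are locally bounded and locally Hölder continuous, with gradients bounded in $L^2_{\rm loc}$. The constants depend on the coefficients only through ellipticity and local bounds.

Let $q_m(s,a;t,z)$ be the transition density. It has mass one, so these estimates apply in $(t,z)$, uniformly in the starting point. In particular, $q_m(s,a;1,z)$ is bounded for $s\le1/2$ and bounded $z$. The backward equation then gives Hölder continuity in $a$. Hence the functions $q_m(0,a;1,z)$ are locally bounded and locally equicontinuous in $(a,z)$.

For fixed $a$, every subsequence of $\rho_m=q_m(0,a;\cdot,\cdot)$ has a further subsequence converging locally uniformly on $(0,1]\times\mathbb R^n$, say to $\rho$. Eq. (10) applies to piece $k-1$, conditionally on the earlier pieces. Together with Grönwall's inequality, it gives
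$$\int|z-a|^2\rho_m(s,z)\,dz\le Cs.$$
Thus $\rho(s,\cdot)$ is a probability density that tends to the point mass at $a$ as $s\to0$.

**3. The limit equation.** For a Lipschitz function $\zeta$ with compact support in $(0,1)\times\mathbb R^n$,
$$\iint\rho_m(\partial_s\zeta+b^m\cdot\nabla\zeta)=\tfrac{g^2}2\iint\nabla\rho_m\cdot(I+\mathsf H)\nabla\zeta.\tag{12}$$
Let $\tilde y_0$ be the piecewise linear interpolation of $y_0$ with mesh $\delta$. Then $|\tilde y_0-y_0|\le Cm^{-2}$ and $|\tilde y_0'|\le Cm^4$. Given a smooth test function $\varphi$, take $\zeta=\varphi+\sum_{k\ge2}\Psi_k\partial_k\varphi$, where
$$\Psi_2=\Theta'(y_1)\chi(\tilde y_0),\qquad\Psi_k=\Theta'(y_{k-1})\chi(y_{k-2})\quad(k\ge3).$$
With $e_k$ the coordinate vectors, we have, uniformly,
$$\Psi_k\to0,\qquad\nabla\zeta=\sum_k(e_k+H_ke_{k-1})\,\partial_k\varphi+o(1).$$

Only $\Psi_2$ and $\Psi_3$ depend on $s$. Their derivatives are
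$$\partial_s\Psi_2=\Theta''(y_1)h_m'\,\chi(\tilde y_0)+\Theta'(y_1)\chi'(\tilde y_0)\tilde y_0',\qquad\partial_s\Psi_3=\partial_2\big[\Theta(z_2)\chi'(y_1)h_m'\big].$$
The first term of $\partial_s\Psi_2$ vanishes for large $m$. Indeed, $h_m'\ne0$ implies $y_0\in\operatorname{supp}\Theta$, and then $\chi(\tilde y_0)=0$. The second term is $O(1/m)$. The bracket in $\partial_s\Psi_3$ is $O(\delta m)$, so its contribution to Eq. (12) tends to zero after integration by parts. By Eq. (9), the left side of Eq. (12) therefore converges to $\iint\rho(\partial_s\varphi+b^\infty\cdot\nabla\varphi)$, where $b^\infty=\lim b^m$.

The disjoint supports give $H_kH_{k-1}=0$. It follows that
$$(I+\mathsf H)(e_k+H_ke_{k-1})=(1+H_k^2)e_k+H_{k+1}e_{k+1}.$$
This vector field is divergence-free, because no $H_k$ depends on $z_k$. The right side of Eq. (12) is therefore
$$-\tfrac{g^2}2\sum_k\iint\rho_m\big[(1+H_k^2)\,\partial_k^2\varphi+H_{k+1}\,\partial_k\partial_{k+1}\varphi\big]+o(1).$$
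In the variables $(s,y)$, the two factors of $H_k$ depend on different coordinates. Since $h_m\to h$ uniformly, Eq. (9) gives the weak-* limits
$$H_k\to0,\qquad H_2^2\to\bar\phi\,\vartheta(s),\qquad H_k^2\to\bar\phi\bar\psi\quad(3\le k\le n).$$
Thus $\rho$ solves the forward equation, in the coordinates $z$, of the stacked system with drift $b$, initial path $\eta$, and noises
$$\Xi_1=h+gW_1,\qquad\Xi_2=g\int_0^\cdot\sqrt{1+\bar\phi\,\vartheta(s)}\,dW_2(s),\qquad\Xi_k=GW_k\quad(k\ge3),\tag{13}$$
where the $W_k$ are independent Brownian motions.

A weakly continuous probability solution of a forward equation, against which the coefficients are integrable, is the marginal flow of a solution of the corresponding SDE (Trevisan, 2016, Theorem 2.5). This SDE has a unique solution, so $\rho$ is its transition density. Together with Step 2, this proves that the endpoint densities converge locally uniformly in $(a,y)$.

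**4. The observations.** By Lemma 3 and Scheffé's lemma, $P_n^{\eta_m}$ converges in total variation to the law of the endpoints of the chained solution with noises (13). From time $2$ onwards, that solution solves Eq. (2) with coefficients $(b,G)$. Its second moment at time $2$ has a bound that is independent of $n$ and of the chosen sequence of good paths.

Write $\nu=\nu(b,G)$. By Lemmas 1(b) and 2, we can choose $n$ so that $\alpha_n(\nu)\le\varepsilon$ and every such limit is within $\varepsilon$ of $\nu_n$ in $\bar d_n$. The argument applies to every subsequence of good paths. Hence, for all large $m$, every good $\eta$ satisfies $\bar d_n(P_n^\eta,\nu_n)\le2\varepsilon$. The remaining paths have probability at most $\varepsilon$. Lemma 1(c) gives $\bar d(\nu(b+u_m,g),\nu)\le4\varepsilon$. ∎

## 4 Theoretical error of the sampled two-layer Delay-SDE-net

We can now identify the series for which the approximation error can be made arbitrarily small.

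**Theorem 1.** Let $d\ge1$ and $g>0$, and let $\mu$ be a stationary law on $(\mathbb R^d)^{\mathbb Z}$. Then
$$\inf_{\nu\in\mathcal S_g}\bar d(\mu,\nu)=0$$
if and only if $\mu$ has densities and is almost block independent. In particular, the $\bar d$-closure $\overline{\mathcal S_g}$ does not depend on $g$.

*Proof.* Necessity follows from Lemma 2 and Lemma 1(a), (b). Sufficiency is proved in two steps.

**1. Regular drifts.** Let $F=-\lambda x_0+\beta$ be regular, and put $\nu=\nu(F,g)$. By Section 2.4, there are networks $\beta_j$ with $\|\beta_j-\beta\|_\infty\le1/j$. Applying $\tanh$ componentwise, set
$$F_j=-\lambda j\tanh(x_0/j)+\beta_j.$$
These are two-layer networks. For large $j$ they are confining, with $C_0,c_0,R_0$ independent of $j$. Their stationary values at time zero are therefore tight, by Lemma 2.

Since $|F_j-F|\le C(1+|x_0|^3)/j$, Girsanov's theorem gives
$$\mathrm{KL}\big(P_n^{\eta}[F]\,\big\|\,P_n^{\eta}[F_j]\big)\le C_n(1+|\eta(0)|^6)/j^2,$$
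where the brackets indicate the drift. Choose a ball that contains each stationary value with probability at least $1-\varepsilon$. Then choose $n$ so that $\alpha_n(\nu)\le\varepsilon$ and $\bar d_n(P_n^\eta[F],\nu_n)\le\varepsilon$ whenever $\eta(0)$ is in this ball. Pinsker's inequality and Lemma 1(c) give
$$\limsup_j\bar d(\nu(F_j,g),\nu)\le3\varepsilon.$$
Hence $\nu(F,g)\in\overline{\mathcal S_g}$. By Proposition 3, $\nu(b,G)\in\overline{\mathcal S_g}$ for every regular $b$ and every $G\ge g$.

**2. General series.** Let $T$ be a causal code and $\sigma>0$. By Proposition 2 and scaling, $\mathcal L(\sigma T\xi)$ is the $\bar d$-limit, as $K\to\infty$, of
$$\nu\big(\sigma Kf(\cdot/\sigma),\ \sigma\sqrt{2K}\big).$$
The drift is regular, and eventually $\sigma\sqrt{2K}\ge g$. So $\mathcal L(\sigma T\xi)\in\overline{\mathcal S_g}$. If $\mu$ has densities and is almost block independent, it is a $\bar d$-limit of such laws by Proposition 1. ∎

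On a finite window, no condition on the dependence is needed.

**Corollary 1.** Let $g>0$, and let $\mu$ be any series for which $\mu_n$ has a density. Then
$$\inf_{\nu\in\mathcal S_g}\|\mu_n-\nu_n\|_{TV}=0.$$
Moreover, $\mathcal S_g$ is weakly dense in the set of all stationary laws.

*Proof.* Add independent Gaussian variables of small variance to the terms. The resulting series has densities. As the variance tends to zero, it converges weakly to $\mu$, and its $n$-term law converges in total variation if $\mu_n$ has a density. Apply the second bound of Proposition 1 with $N$ large, and then Step 2 above. ∎

The corollary also controls forecasts. If $\|\mu_{n+N}-\nu_{n+N}\|_{TV}\le\varepsilon$, then the two conditional laws of the next $N$ values, given $n$ observations, differ by at most $2\varepsilon$ in total variation on average under $\mu$.

## 5 Analysis and application

This section identifies familiar series in the closure and draws the consequence for uncertainty estimation.

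### 5.1 Comparison with other models

By Lemma 1(b), Theorem 1 applies to every β-mixing series with densities. This includes all geometrically ergodic nonlinear or heteroscedastic autoregressions with transition densities.

Mixing is not necessary. Call a series a *factor of i.i.d. noise* if it can be written as $\mathbf x_k=\Psi((\zeta_{k+j})_{j\in\mathbb Z})$, with $\Psi$ measurable and the $\zeta_j$ independent and identically distributed. Let $\mathsf h$ denote differential entropy, and let $\mathsf h(\mu)=\lim_n\mathsf h(\mu_n)/n=\inf_n\mathsf h(\mu_n)/n$.

**Corollary 2.** Suppose that $\mu$ has densities, $E|\mathbf x_0|<\infty$ and $\mathsf h(\mu)>-\infty$. Then $\mu\in\overline{\mathcal S_g}$ if and only if $\mu$ is a factor of i.i.d. noise.

*Proof.* Partition $\mathbb R^d$ into cubes of side $1/j$. Resample each term uniformly and independently in its cube, and call the resulting series $\mu^j$. Applying Eq. (1) conditionally on the cubes, and then Jensen's inequality, gives
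$$\bar d(\mu,\mu^j)^2\le\tfrac12\big(\mathsf h(\mu^j)-\mathsf h(\mu)\big).$$
For each $N$ we have $\mathsf h(\mu^j)\le\mathsf h(\mu_N^j)/N$, and the right side tends to $\mathsf h(\mu_N)/N$ (Rényi, 1959). Hence $\mu^j\to\mu$ in $\bar d$.

If $\mu$ is a factor of i.i.d. noise, the cube containing $\mathbf x_0$ agrees, outside an event of arbitrarily small probability, with a function of finitely many noise variables. So $\mu^j$ is a $\bar d$-limit of finitely dependent series. Lemma 1 shows that $\mu$ is almost block independent, and Theorem 1 applies.

Conversely, a member of $\overline{\mathcal S_g}$ is a $\bar d$-limit of factors of i.i.d. noise, by Theorem 1 and Proposition 1. The same is then true of each of its finite quantizations. Factors of Bernoulli shifts, finite-alphabet $\bar d$-limits of such factors, and increasing limits of Bernoulli shifts are all Bernoulli (Ornstein, 1974). Refining the quantization proves the claim. ∎

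In particular, the closure contains every purely nondeterministic Gaussian series with nonsingular innovation covariance. Examples are stable Gaussian VAR models and stationary fractionally integrated models with long memory.

Both memory and continuous time are needed for Theorem 1. For $d=1$ and $p=0$, all sampled laws and their limits are reversible. For the Euler scheme with step one, the marginal density is at most $(2\pi g^2)^{-d/2}$, so the conclusion fails for every $g$. This is consistent with the discretization bound of Eggen and Midtfjord (2023), whose constant depends on the drift.

### 5.2 Estimating the aleatoric diffusion

A continuously observed path determines $g$ through its quadratic variation. On the grid, we instead obtain an impossibility result of the type of Bahadur and Savage (1956).

**Corollary 3.** Let $\mathcal C$ be a confidence set computed from $n$ consecutive observations. Suppose that $\nu(g\in\mathcal C)\ge1-\alpha$ for every $g>0$ and every $\nu\in\mathcal S_g$. Then every series $\mu$ with densities satisfies
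$$\mu(g\in\mathcal C)\ge1-\alpha\qquad\text{for every }g>0.$$
Also, for $g\ne g'$, the two worst-case error probabilities of any test of $\mathcal S_g$ against $\mathcal S_{g'}$ sum to at least one.

*Proof.* By Corollary 1, $\mu_n$ is a total variation limit of $n$-term laws from $\mathcal S_g$, for every $g$. The coverage inequality passes to the limit. For the test, approximate the same $\mu_n$ from both classes. ∎

This concerns the coefficient $g$. It does not prevent estimation of the conditional variance of the next observation, which is the target of training on squared residuals. It shows that identifying this variance with $g^2\Delta t$ requires a quantitative restriction on the drift.

## 6 Conclusions and further work

Sampled autonomous Delay-SDE-nets with confining drift approximate, in Ornstein's distance, exactly the almost block independent series with densities. The assumption that data come from such an equation thus imposes no restriction detectable from a finite record beyond stationarity and absolute continuity. Prescribing the diffusion coefficient adds no further restriction.

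The results concern the closure of the model class. We do not claim exact embeddings, and the width, weights and number of lags may grow as the error decreases. Proposition 2 is quantitative, whereas Proposition 3 uses compactness. It would be useful to determine the network size needed for a given error, and the closure for a fixed number of lags. A further question is how fast the weights may grow with the sample size before estimation of $g$ becomes impossible.
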